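# Mixing Scenario Trees: Minimax Regret of Long-Term Forecasting under the Adapted Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an online game in which forecasts and outcomes are stochastic models (scenario trees) of the next $d$ values of a time series in $[0,1]$. The loss is the squared adapted Wasserstein distance built on the integral square loss, and the learner competes with the best fixed model. For every $d\ge3$, every number of rounds $T$ and every feedback delay of at most $d$, we determine the minimax regret up to absolute constants. It is of order $T/(\ln T)^2$ for $d=3$ and $T/(\ln\ln T)^2$ for $d=4$, and each further step adds one more logarithm. In particular, the regret stays linear until $T$ is a tower of exponentials of height $\lfloor d/2\rfloor$. The lower bound holds for i.i.d. outcomes whose one-step conditional densities lie between $1/2$ and $2$. The same rate per round is the minimax excess risk for estimating adapted Wasserstein barycenters. The proof embeds a secret sharing scheme into optimal transport.

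**Keywords:** Long-term forecasting, Integral loss function, Scenario trees, Adapted Wasserstein distance, Barycenters, Minimax regret, Secret sharing

## 1. Introduction

In this paper, we determine how the difficulty of online probabilistic forecasting under a transport loss grows with the forecast horizon.

Korotin et al. (2020) treat a long-term forecast as a function of future time and score it by an integral loss. Such a loss is mixable with the same constant as the underlying scalar loss, so the horizon enters their regret bound only through the delay of the feedback. Under the integral square loss the horizon is also harmless when the learner competes with all fixed functions: without delay, the running mean has regret at most $1+\ln T$. Korotin et al. (2019) extend integral mixability to probabilistic forecasts, including transport losses between distributions on the line.

It is natural to ask whether these two extensions can be combined. A long-term probabilistic forecast is a model of a random path $(X_1,\dots,X_d)$. To compare two models, we couple them so as to minimize the expected integral loss
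$$\mathbb E\,\frac1d\sum_{s=1}^d(X_s-Y_s)^2,$$
using only couplings in which neither process anticipates the other. This gives the nested, or adapted Wasserstein, distance (Pflug and Pichler 2012; Bartl et al. 2021). It is standard in multistage decision problems because it records when uncertainty is resolved.

We show that the horizon then has a very large price. Put $L_0(T)=T$ and $L_j(T)=\max\{1,\ln L_{j-1}(T)\}$, and let
$$\Psi_d(T)=\frac1d\sum_{j=1}^{d-2}\frac1{L_j(T)^2}.$$
Our main result (Theorems 5 and 9) is that, for series with values in $[0,1]$ and delay at most $d$, the minimax regret against the best fixed model lies between
$$c\,T\,\Psi_d(T)\quad\text{and}\quad C\,T\,\Psi_d(T)\qquad\text{for all } d\ge3,\ T\ge1,\tag{1}$$
where $c,C>0$ are absolute constants. For comparison, the regret is $O(\ln T)$ when $d=1$ and $O(T^{3/5})$ when $d=2$. Polynomial rates of learning therefore end exactly at horizon three.

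Two features of the setting matter. First, outcomes are themselves models, such as the surrogate models or empirical distributions allowed by Korotin et al. (2019, 2020). If every outcome is a single path, the game reduces to one with the integral square loss. Second, the hard outcomes depend on the past in a complicated way. For outcomes with bounded branching we prove a polynomial rate.

The closest earlier results concern the ordinary Wasserstein distance. Paris (2021) obtains logarithmic regret on finite-dimensional families under geodesic exp-concavity. Le Gouic et al. (2023) prove a dimension-free rate for empirical barycenters, assuming that the transport maps from the unknown barycenter are regular. Carlier et al. (2022) obtain the rate $n^{-1/30}$ for measures whose densities are bounded above and below on a convex body. Our hard outcomes satisfy this last assumption, so that theorem has no adapted counterpart with any polynomial rate when $d\ge3$.

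In the adapted setting, Backhoff et al. (2022) estimate a single process from sample paths, and Bartl et al. (2021) and Acciaio et al. (2024) study barycenters. A regression framework appears in arXiv:2612.15235. We know of no earlier minimax rate for the unrestricted adapted problem, online or statistical.

The lower bound has two steps. We first use the secret sharing scheme of Shamir (1979) to construct measures on a cube. Their barycenter depends on many bits, but each measure reveals only one. This already rules out dimension-free regret for the ordinary Wasserstein loss. We then show that the space of scenario trees contains flat cubes whose dimension is exponentiated with each step of the horizon. Placing products inside a Wasserstein space by means of separated atoms is an idea related to the embeddings of Kloeckner (2012).

Section 2 defines the game and collects the tools. Section 3 gives the algorithm and the upper bound. Section 4 contains the secret sharing construction, and Section 5 the lower bound. Section 6 treats barycenter estimation and bounded branching.

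## 2. Preliminaries

### 2.1. Scenario trees and the adapted loss

All metric spaces below are compact, and every metric is denoted by $\rho$. In a product, squared distances add. For a space $X$, let $\mathcal P(X)$ be the set of Borel probability measures on $X$ with the metric
$$\rho^2(\mu,\nu)=\min\{\mathbb E\rho^2(Z,Z'):\ Z\sim\mu,\ Z'\sim\nu\}.$$
This space is again compact, and $\rho^2(\mu,\nu)$ is convex in $\mu$. Couplings with a common marginal can be realized on one probability space (gluing). Gluing an optimal coupling with a maximal coupling gives
$$|\rho^2(\mu,\nu)-\rho^2(\mu',\nu)|\le(\operatorname{diam}X)^2\,\mathrm{TV}(\mu,\mu').\tag{2}$$

Let $\mathcal T_0$ be a single point, and define
$$\mathcal Z_h=[0,1]\times\mathcal T_{h-1},\qquad \mathcal T_h=\mathcal P(\mathcal Z_h).\tag{3}$$
Elements of $\mathcal T_h$ are *trees* of depth $h$. An element $(x,\mu)$ of $\mathcal Z_h$ is a *branch*: a next value $x$ together with a model $\mu$ of the remaining steps. Both spaces have squared diameter $h$. The loss at horizon $d$ is
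$$\lambda(\gamma,y)=\rho^2(\gamma,y)/d\in[0,1],\qquad \gamma,y\in\mathcal T_d.$$

A law on $[0,1]^d$ defines a tree through its successive conditional laws. Such trees are dense in $\mathcal T_d$, and for them $\lambda$ is the coupling cost described in the introduction (Pflug and Pichler 2012; Bartl et al. 2021). Our proofs use only (3).

We call a tree *regular* if it comes from a law under which each value, given the preceding ones, has a density on $[0,1]$ between $1/2$ and $2$.

### 2.2. The game

Fix a delay $\tau\in\{1,\dots,d\}$, where $\tau=1$ means immediate feedback. The learner knows $d$, $\tau$ and $T$.

**Protocol 1**

FOR $t=1,\dots,T$

1. If $t>\tau$, the learner receives $y_{t-\tau}$.
2. The learner announces $\gamma_t\in\mathcal T_d$.
3. Nature chooses $y_t\in\mathcal T_d$, and the learner is charged $\lambda(\gamma_t,y_t)$.

ENDFOR

The regret is
$$R_T=\sum_{t=1}^T\lambda(\gamma_t,y_t)-\min_{\mu\in\mathcal T_d}\sum_{t=1}^T\lambda(\mu,y_t).$$
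The same game can be played on $\mathcal P(X)$ for any $X$ of squared diameter at most $d$. Protocol 1 is the case $X=\mathcal Z_d$. The Euclidean cube $X=[0,1]^d$ gives the ordinary Wasserstein loss.

### 2.3. Two geometric inequalities

Given finitely many points $z_i$ with probability weights $p_i$, put $F(z)=\sum_ip_i\rho^2(z,z_i)$. Call a space *admissible* if, for every such family, every minimizer $z^*$ of $F$ and every $z$,
$$F(z)\ge\frac12\sum_{i,j}p_ip_j\rho^2(z_i,z_j),\tag{4}$$
$$F(z)\le F(z^*)+\rho^2(z,z^*).\tag{5}$$
Inequalities of this kind are familiar from spaces of non-negative curvature (Lang and Schroeder 1997; Sturm 1999; Ohta 2012). We verify them directly.

**Lemma 1** *Compact convex subsets of Euclidean spaces are admissible. Admissibility is preserved by finite products and by $X\mapsto\mathcal P(X)$. In particular, all $\mathcal Z_h$ and $\mathcal T_h$ are admissible.*

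**Proof** In the Euclidean case, $F(z)$ equals the right side of (4) plus $\|z-\sum_ip_iz_i\|^2$. In a product, minimization is coordinatewise and the inequalities add.

Now let $X$ be admissible, and let $F$ be defined by measures $\nu_i\in\mathcal P(X)$. Couple $Z\sim\mu$ optimally with each $Z_i\sim\nu_i$. Apply (4) in $X$, take expectations, and use $\mathbb E\rho^2(Z_i,Z_j)\ge\rho^2(\nu_i,\nu_j)$. This gives (4) for $\mu$.

For (5), let $\mu^*$ minimize $F$. Couple $Z^*\sim\mu^*$ optimally with each $Z_i\sim\nu_i$ and with $Z\sim\mu$. Almost surely, $Z^*$ minimizes $\sum_ip_i\rho^2(\cdot,Z_i)$. Otherwise the law of a measurable selection of minimizers would have a smaller value of $F$ than $\mu^*$. Hence (5) in $X$ gives
$$F(\mu)\le\mathbb E\sum_ip_i\rho^2(Z,Z_i)\le F(\mu^*)+\mathbb E\rho^2(Z,Z^*)=F(\mu^*)+\rho^2(\mu,\mu^*).\qquad\blacksquare$$

### 2.4. Codes

We need two forms of the Gilbert–Varshamov bound.

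**Lemma 2** *(a) There is a set of at least $e^{\ell/8}$ binary words of length $\ell$, closed under complement, any two of which differ in at least $\ell/4$ places.*

*(b) For $q\ge3$, there is a set of at least $e^{2m/q^2}$ words in $\{1,\dots,q\}^m$, any two of which agree in at most $2m/q$ places.*

**Proof** Take a maximal set with the required properties. Every word is then too close to some member, since otherwise it could be added, together with its complement in case (a). By Hoeffding's inequality, the fraction of words too close to a given member is at most $e^{-\ell/8}$ in case (a) and $e^{-2m/q^2}$ in case (b). ■

## 3. Mixing scenario trees

### 3.1. The algorithm

Let $X$ have squared diameter at most $d$, and let $G\subset X$ be finite. The points of $G$ serve as experts, and the learner's weight vector is itself the forecast. We use exponentiated gradient (Kivinen and Warmuth 1997) on $\tau$ interleaved time grids (Weinberger and Ordentlich 2002). For this approach to barycenters on a fixed support, see Dvinskikh (2020).

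The convex function $\lambda(\cdot,y)$ has a subgradient at every point of $\mathcal P(G)$ with positive weights. By (2), moving mass $\varepsilon$ between two points of $G$ changes the loss by at most $\varepsilon$. So the coordinates of a subgradient differ by at most $1$, and after adding a constant they lie in $[0,1]$.

**Algorithm 1**

Set $\eta=\sqrt{8\tau\ln|G|/T}$. For $t\le\tau$, announce the uniform measure on $G$.

FOR $t=\tau+1,\dots,T$

1. Receive $y_{t-\tau}$ and find a subgradient $g_{t-\tau}\in[0,1]^G$ of $\lambda(\cdot,y_{t-\tau})$ at $\gamma_{t-\tau}$.
2. Announce the measure with weights $\gamma_t(z)\propto\gamma_{t-\tau}(z)\,e^{-\eta g_{t-\tau}(z)}$, $z\in G$.

ENDFOR

**Proposition 3** *For every $\mu\in\mathcal P(G)$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(\lambda(\gamma_t,y_t)-\lambda(\mu,y_t)\big)\le\sqrt{\tau T\ln|G|/2}.\tag{6}$$
*If $X$ is admissible and $G$ is an $r$-net of $X$, then*
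$$R_T\le Tr^2/d+\sqrt{\tau T\ln|G|/2}.$$

**Proof** By convexity, the left side of (6) is at most $\sum_t\langle g_t,\gamma_t-\mu\rangle$. On a grid of $T'$ rounds, exponential weights with losses in $[0,1]$ have regret at most $\ln|G|/\eta+\eta T'/8$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Summing over the $\tau$ grids gives (6).

Let $\mu^*$ be the best measure in hindsight, and let $\mu$ be its image under a nearest-point map onto $G$. Then $\rho(\mu,\mu^*)\le r$. By (5) in $\mathcal P(X)$, the total loss of $\mu$ exceeds that of $\mu^*$ by at most $Tr^2/d$. ■

### 3.2. Regret analysis

Proposition 3 charges only the square of the radius, and it needs a net of branches only, not of whole trees. Both facts are needed to reach (1). In this subsection $L_j$ stands for $L_j(T)$.

**Lemma 4** *There is an absolute constant $C_1>1$ such that, if $j\ge1$ and $L_j\ge C_1$, then $\mathcal Z_{j+2}$ has a $(2C_1/L_j)$-net $G$ with $\ln|G|\le\sqrt T$.*

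**Proof** Quantile functions identify $\mathcal T_1$ isometrically with the non-decreasing functions $[0,1]\to[0,1]$ in $L^2[0,1]$. This class has $\varepsilon$-nets of size $\exp(O(1/\varepsilon))$ (van der Vaart and Wellner 1996, Theorem 2.7.5). So we can choose $C_1$ such that, for every real $k\ge1$, the space $\mathcal Z_2$ has a $(1/k)$-net of at most $n_2$ points, where $n_2$ is an integer with
$$128k\le n_2\le e^{C_1k/4}.\tag{7}$$
Take $k=L_j/C_1$ and define $n_{h+1}=n_h^{6n_h}$. Note that $n_h\ge h$.

Suppose that $\mathcal Z_h$ has an $r_h$-net of at most $n=n_h$ points. Move a measure in $\mathcal T_h$ onto this net, and round its weights to multiples of $n^{-4}$. The rounding has total variation at most $n^{-3}$, so it moves the measure by at most $\sqrt{hn^{-3}}\le1/n$. Also round the first coordinate of $\mathcal Z_{h+1}$ to a grid of $n$ points. We obtain a net of $\mathcal Z_{h+1}$ with at most $n(n^4+1)^n\le n_{h+1}$ points and radius $r_{h+1}\le r_h+2/n_h$. Therefore $r_h\le1/k+4/n_2\le2/k$ for all $h$.

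Since $n_h\ge128$, we have $4\ln n_{h+1}=24n_h\ln n_h\le n_h^2$. Also $e^{L_i}=L_{i-1}$ for $1\le i\le j$, because $L_i>1$. Starting from $n_2^4\le e^{L_j}=L_{j-1}$, induction gives $n_h^4\le L_{j+1-h}$ for $2\le h\le j+1$. Hence $\ln n_{j+2}\le n_{j+1}^2\le\sqrt T$. ■

**Theorem 5** *There is an absolute constant $C$ such that, for all $d\ge3$, $T\ge1$ and $\tau\le d$, Algorithm 1 with a suitable set $G\subset\mathcal Z_d$ guarantees*
$$R_T\le C\,T\,\Psi_d(T)$$
*for every sequence of outcomes.*

**Proof** Since $R_T\le T$, we may discard the cases in which $\Psi_d(T)$ is bounded below by an absolute constant. One is $L_1<C_1$. Another is $T<d^4$: there $L_j\le\max\{1,T/2^j\}=1$ for $j\ge4\log_2d$, so $\Psi_d(T)\ge1/2$ except for finitely many pairs $(d,T)$.

In the remaining case, let $j\le d-2$ be the largest index with $L_j\ge C_1$, and put $h=j+2$. In the recursion (3), replace $\mathcal T_{d-h}$ by one of its points. This produces a subset of $\mathcal Z_d$ isometric to $\mathcal Z_h$. Every point of $\mathcal Z_d$ is within $\sqrt{d-h}$ of this subset, because neither operation in (3) increases the largest distance from a point to the corresponding subset.

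Lemma 4 therefore gives an $r$-net of $\mathcal Z_d$ with $\ln|G|\le\sqrt T$ and
$$r^2\le2(d-2-j)+8C_1^2L_j^{-2}\le8C_1^2\sum_{i=j}^{d-2}L_i^{-2}\le8C_1^2\,d\,\Psi_d(T).$$
The middle step uses $L_i<C_1$ for $j<i\le d-2$. Since $\tau\le d\le T^{1/4}$, Proposition 3 yields
$$R_T\le8C_1^2\,T\,\Psi_d(T)+T^{7/8}.$$
The last term is $O(T\Psi_d(T))$, because $\Psi_d(T)\ge1/(3L_1^2)$. ■

For $d=2$, Proposition 3 and (7) with $k=T^{1/5}$ give $R_T=O(T^{3/5})$. For $d=1$, the loss is the integral square loss between quantile functions, and their running mean has regret at most $1+\ln T$.

## 4. Hiding secrets in probability distributions

Let $Q_D=[-1,1]^D$ with the norm $\|x\|^2=\frac1D\sum_ix_i^2$. A *copy of $Q_D$ at scale $\sigma$* in $X$ is a map $\iota:Q_D\to X$ with $\rho(\iota x,\iota x')=\sigma\|x-x'\|$.

**Proposition 6** *For every $n\ge1$ there is $D\le C_2\,n\ln^2(2n)$, with $C_2$ an absolute constant, for which the following holds. Let $X$ be admissible and contain a copy $\iota$ of $Q_D$ at scale $\sigma$. Then there are measures $\mu_S$ and finitely supported distributions $P_S$ on $\mathcal P(X)$, indexed by $S\in\{0,1\}^{2n}$, with the properties below. Here $S$ is uniform and, given $S$, the outcomes $y_1,y_2,\dots$ are i.i.d. from $P_S$.*

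*(a) The measures $\mu_S$ and $y_t$ have finite support in $\iota(Q_D)$, and $\rho^2(\mu_S,y_t)\le\sigma^2/4$.*

*(b) If $t\le n+1$ and $\gamma\in\mathcal P(X)$ is computed from $y_1,\dots,y_{t-1}$ and independent randomness, then*
$$\mathbb E\rho^2(\gamma,y_t)\ge\sigma^2\Big(\frac14+\frac1{128}\Big).$$

**Proof** *Construction.* Let $\ell=8\lceil\ln2n\rceil$. By Lemma 2(a), choose $U\subset\{0,1\}^\ell$ consisting of $n$ complementary pairs of words, with all pairwise distances at least $\ell/4$. Index the bits of $S$ by $U$.

Fix a prime $q\in(\ell,2\ell)$ and put $m=8\lceil n\ln q\rceil$. By Lemma 2(a) again, choose an encoding $e:\mathbb F_q^n\to\{-1,1\}^m$ under which the images of distinct arguments differ in at least $m/4$ places. Set $D=2\ell m$, which is $O(n\ln^2(2n))$. Divide the $D$ coordinates into blocks of length $m$, labelled by the pairs $(i,a)\in\{1,\dots,\ell\}\times\{0,1\}$.

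Given $S$, draw independently for each $u\in U$ a uniformly random polynomial $f_u$ over $\mathbb F_q$ of degree at most $3\ell/4$ with $f_u(0)=S_u$. Define $x\in\{-1,1\}^D$ by letting its block $(i,a)$ be
$$e\big((f_v(i))_{v\in U:\ v_i=a}\big).$$
Exactly $n$ words $v\in U$ have $v_i=a$, so this is well defined. For $u\in U$, let $x^u$ agree with $x$ on the $\ell$ blocks $(i,u_i)$ and vanish on the other $\ell$ blocks. Then
$$\|x^u\|^2=\tfrac12,\qquad \|x/2-x^u\|^2=\tfrac14.\tag{8}$$

*The law of $x^u$ depends on $S$ only through $S_u$.* For $v\ne u$, the vector $x^u$ involves $f_v(i)$ only when $v_i=u_i$. There are at most $3\ell/4$ such $i$. The values of $f_v$ at that many non-zero points are independent and uniform, whatever $f_v(0)$ is.

We may therefore write $\nu_{u,b}$ for the law of $\iota(x^u)$ when $S_u=b$, and $A_{u,b}\subset Q_D$ for the support of $x^u$ in that case. Let $P_S$ be the law of $\nu_{u,S_u}$ for uniform $u\in U$, and let $\mu_S$ be the law of $\iota(x/2)$. Part (a) follows from (8).

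*The sets $A_{u,0}$ and $A_{u,1}$ are far apart.* Points $\xi\in A_{u,0}$ and $\xi'\in A_{u,1}$ come from different polynomials $f_u$. These agree at no more than $3\ell/4$ points, so at least $\ell/4$ blocks of $\xi$ and $\xi'$ hold different codewords. Thus
$$\|\xi-\xi'\|^2\ge\frac{4(\ell/4)(m/4)}{2\ell m}=\frac18,\qquad\Big\|\frac{\xi+\xi'}2\Big\|^2\le\frac12-\frac1{32}.\tag{9}$$

*Proof of (b).* Write $y_s=\nu_{u_s,S_{u_s}}$ with i.i.d. uniform indices $u_s$. Condition on the learner's randomness and on $(u_s,S_{u_s})$ for $s<t$. This fixes $\gamma$. Now $y_t=\nu_{u,b}$, where $u$ is uniform, and $b$ is a fair bit whenever $u$ has not appeared before. At least half of $U$ has not appeared.

Fix any points $\xi_{u,b}\in A_{u,b}$, and let $\bar\xi_u$ be the mean of $\xi_{u,b}$ given $u$. By (8) and (9),
$$\mathbb E\|\bar\xi_u\|^2\le\frac12-\frac1{64}.$$
Each coordinate of $\bar\xi_u$ vanishes for at least half of the words $u$. The Cauchy–Schwarz inequality in each coordinate gives
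$$\|\mathbb E\bar\xi_u\|^2\le\frac12\,\mathbb E\|\bar\xi_u\|^2\le\frac14-\frac1{128}.$$
If $(u',b')$ is an independent copy of $(u,b)$, it follows that
$$\frac12\,\mathbb E\|\xi_{u,b}-\xi_{u',b'}\|^2=\frac12-\|\mathbb E\bar\xi_u\|^2\ge\frac14+\frac1{128}.\tag{10}$$

Now take any $z\in X$, not necessarily in $\iota(Q_D)$, and let $\iota(\xi_{u,b})$ be a point of $\iota(A_{u,b})$ nearest to $z$. By (4) and (10),
$$\mathbb E\operatorname{dist}^2\big(z,\iota(A_{u,b})\big)\ge\sigma^2\Big(\frac14+\frac1{128}\Big).$$
Integrate this against $\gamma$ and use $\rho^2(\gamma,\nu_{u,b})\ge\int\operatorname{dist}^2(z,\iota(A_{u,b}))\,\gamma(dz)$. ■

The proposition already determines, up to logarithmic factors, how many rounds are needed to reach a small fixed average regret under the ordinary Wasserstein loss.

**Corollary 7** *Consider the game on $\mathcal P([0,1]^d)$ with $\tau=1$. Its minimax regret is at most $1+\sqrt{dT\ln T/2}$. It is at least $T/1024$ whenever $C_2T\ln^2(2T)\le d$.*

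**Proof** For the upper bound, apply Proposition 3 to a grid with $T$ values per coordinate. For the lower bound, take $n=T$, so that $D\le d$. Map $[-1,1]$ affinely onto $[0,1]$, repeat each coordinate $\lfloor d/D\rfloor$ times, and pad with zeros. This is a copy of $Q_D$ with $\sigma^2=D\lfloor d/D\rfloor/4\ge d/8$. By Proposition 6, the expected regret is at least $T\sigma^2/(128d)$. ■

## 5. Lower bound for long-term forecasts

### 5.1. Combs

To apply Proposition 6 to trees, we need a cube of large dimension and large scale in $\mathcal Z_d$. Losing a constant factor of scale at each step would not give (1) uniformly in $d$. We avoid this loss by passing through an intermediate object.

A *comb* in $X$ with $K$ teeth, width $\sigma$ and gap $\beta\ge4$ is a family of maps $g_1,\dots,g_K:[-1,1]\to X$ such that, for all $s,s'$ and all $a\ne a'$,
$$\rho(g_a(s),g_a(s'))=\sigma|s-s'|,\qquad\rho^2(g_a(s),g_{a'}(s'))\ge\beta\sigma^2.$$

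**Lemma 8** *Suppose that $X$ contains such a comb.*

*(a) $\mathcal P(X)$ contains a copy of $Q_K$ at scale $\sigma$.*

*(b) If $q$ is an integer with $3\le q\le K$ and $(1-2/q)\beta\ge4$, then $\mathcal P(X)$ contains a comb with at least $\exp(K/q^3)$ teeth, width $\sigma$ and gap $(1-2/q)\beta$.*

*In both cases the measures used are finitely supported on the original comb.*

**Proof** (a) Put $\iota(x)=\frac1K\sum_a\delta_{g_a(x_a)}$. Moving $g_a(x_a)$ to $g_a(x'_a)$ costs $\sigma^2(x_a-x'_a)^2\le4\sigma^2$, while moving it to another tooth costs at least $4\sigma^2$. So the coupling that preserves the teeth is optimal, and its cost is $\sigma^2\|x-x'\|^2$.

(b) Let $m=\lfloor K/q\rfloor\ge K/(2q)$, and label $mq$ of the teeth by pairs $(i,a)$ with $i\le m$ and $a\le q$. For each word $w$ given by Lemma 2(b), define a new tooth
$$\tilde g_w(s)=\frac1m\sum_{i=1}^m\delta_{g_{(i,w_i)}(s)}.$$
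There are at least $\exp(2m/q^2)\ge\exp(K/q^3)$ of them, and each has width $\sigma$ by (a). If $w\ne w'$, every coupling of $\tilde g_w(s)$ and $\tilde g_{w'}(s')$ moves mass at least $1-2/q$ between different old teeth. This gives the gap. ■

### 5.2. The lower bound

**Theorem 9** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$ and $T\ge1$, and consider any learner in Protocol 1, possibly randomized, with any delay. There are a distribution $P$ on finitely many regular trees and a regular tree $\mu$ such that, for outcomes drawn i.i.d. from $P$,*
$$\mathbb E\sum_{t=1}^T\big(\lambda(\gamma_t,y_t)-\lambda(\mu,y_t)\big)\ge c\,T\,\Psi_d(T).$$

**Proof** Let $D$ be given by Proposition 6 for $n=T$. Fix $j\in\{1,\dots,d-2\}$, to be chosen in Step 4, and put $k=d-1-j\ge1$. We regard $\mathcal T_h$ as a subset of $\mathcal Z_{h+1}$ through the isometry $\nu\mapsto(0,\nu)$.

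*Step 1: the first comb.* Let $m=\lceil L_j(D)\rceil+12$ and $K=9m$. Cut $[0,1]$ into $K$ equal intervals. Let $\phi_a$ be the tent function with slopes $\pm1$ on the $a$th interval, equal to zero elsewhere. Then $\int\phi_a^2=1/(12K^3)$.

For $x\in Q_K$, let $\pi_x$ be the law on $[0,1]$ with quantile function
$$v\mapsto v+\frac12\sum_{a=1}^Kx_a\phi_a(v).$$
Its slopes lie in $[1/2,3/2]$, so the density of $\pi_x$ lies in $[2/3,2]$. Moreover, $\rho^2(\pi_x,\pi_{x'})=\|x-x'\|^2/(48K^2)$.

The tree of $h$ i.i.d. draws from a law $\pi$ is $\pi^{(h)}=\pi\otimes\delta_{\pi^{(h-1)}}$. By induction, the map $\pi\mapsto\pi^{(k)}$ multiplies squared distances by $k$. Hence $x\mapsto\pi_x^{(k)}$ is a copy of $Q_K$ in $\mathcal T_k\subset\mathcal Z_{k+1}$ with squared scale $k/(48K^2)$.

By Lemma 2(a), there are at least $e^m$ words $w\in\{-1,1\}^{8m}$ that pairwise differ in at least $2m$ places. The maps $s\mapsto(w,s,\dots,s)$, with $m$ copies of $s$, form a comb in $Q_K$ of width $1/3$ and gap $8$. So $\mathcal Z_{k+1}$ contains a comb with $K_1\ge e^m$ teeth, gap $8$ and width $\sigma$, where
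$$\sigma^2=\frac k{432K^2}\ge c_1\frac{d-1-j}{L_j(D)^2}\tag{11}$$
for an absolute constant $c_1>0$.

*Step 2: iteration.* For $i=1,\dots,j-1$, apply Lemma 8(b) with $q=2^{i+2}$. This takes a comb in $\mathcal Z_{k+i}$ with $K_i$ teeth to a comb in $\mathcal Z_{k+i+1}$ with $K_{i+1}\ge\exp(K_i/8^{i+2})$ teeth. The width does not change. The gap stays at least
$$8\prod_{i\ge1}(1-2^{-i-1})\ge4.$$

We claim that $K_i\ge16^{i+3}L_{j-i}(D)$, which also ensures $q\le K_i$. For $i=1$ this holds because $e^{12}\ge16^4$ and $e^{L_j(D)}\ge L_{j-1}(D)$. The induction step is
$$K_{i+1}\ge\exp\big(2^{i+6}L_{j-i}(D)\big)\ge e^{2^{i+6}-1}L_{j-i-1}(D)\ge16^{i+4}L_{j-i-1}(D).$$
Thus $\mathcal Z_{k+j}=\mathcal Z_{d-1}$ contains a comb with $D$ teeth. By Lemma 8(a), $\mathcal Z_d$ contains a copy of $Q_D$ at scale $\sigma$. Apply Proposition 6 with $X=\mathcal Z_d$ to obtain $\mu_S$ and $y_1,y_2,\dots$

*Step 3: making the trees regular.* Let $\mathcal S_k=\{\pi_x^{(k)}:x\in Q_K\}$. Let $\mathcal S_{h+1}$ consist of the finite sums $\nu=\sum_ip_i\delta_{(0,\nu_i)}$ with $\nu_i\in\mathcal S_h$. By construction, $\mu_S$ and all $y_t$ lie in $\mathcal S_d$. We now write the choice of each branch into the fine digits of a uniform value.

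Fix a large integer $N$. Define $\Phi:\mathcal S_h\to\mathcal T_h$ recursively, starting with the identity on $\mathcal S_k$. For $\nu$ as above, cut $[0,1]$ into $N$ equal cells, and cut each cell into pieces of relative lengths $p_i$. Let $\xi$ be uniform on $[0,1]$, and let $I(\xi)$ be the index of its piece. Define $\Phi\nu$ as the law of $(\xi,\Phi\nu_{I(\xi)})$. By induction, every $\Phi\nu$ is regular.

To couple $\Phi\nu$ and $\Phi\nu'$, use the same cell for both and choose the pieces by an optimal coupling of $\nu$ and $\nu'$. The two values then differ by at most $1/N$. By induction,
$$\rho^2(\Phi\nu,\Phi\nu')\le\rho^2(\nu,\nu')+d/N^2\qquad(\nu,\nu'\in\mathcal S_d).$$

In the other direction, define $\Pi:\mathcal T_h\to\mathcal T_h$ as the identity for $h=k$, and as the push-forward under $(x,\nu)\mapsto(0,\Pi\nu)$ for $h>k$. By induction, $\Pi$ is $1$-Lipschitz and $\Pi\Phi\nu=\nu$. Hence $\rho(\gamma,\Phi\nu)\ge\rho(\Pi\gamma,\nu)$ for every $\gamma\in\mathcal T_d$ and $\nu\in\mathcal S_d$.

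Let Nature play $\Phi y_t$. Proposition 6(b) applies to $\Pi\gamma_t$. For $N$ large enough, every $t\le T+1$ and every $\gamma_t$ computed from the earlier outcomes, we obtain
$$\mathbb E\big(\lambda(\gamma_t,\Phi y_t)-\lambda(\Phi\mu_S,\Phi y_t)\big)\ge\frac{\sigma^2}{128d}-\frac1{N^2}\ge\frac{\sigma^2}{256d}.\tag{12}$$

*Step 4: the choice of $j$.* The bound on $D$ gives $L_1(D)\le C_3L_1(T)$ for an absolute constant $C_3\ge1$. Since $1+\ln C_3\le C_3$, induction gives $L_i(D)\le C_3L_i(T)$ for every $i\ge1$.

Let $j$ be the smallest index in $\{1,\dots,d-2\}$ with $L_j(T)\le2$, or $j=d-2$ if there is none. For $i<j$ we have $L_{i+1}(T)\le L_i(T)/2$. For $j\le i\le d-2$ we have $L_i(T)^{-2}\le4L_j(T)^{-2}$. Therefore
$$d\,\Psi_d(T)\le5(d-1-j)\,L_j(T)^{-2}.$$
By (11), the right side of (12) is at least $c\,\Psi_d(T)$. Sum over $t\le T$, and fix a value of $S$ for which the conditional expectation of the sum is at least its average. ■

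Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$. If $T\le\operatorname{tow}(\lfloor d/2\rfloor)$, then $L_j(T)=1$ for all $j\ge\lfloor d/2\rfloor$, and so $\Psi_d(T)\ge1/4$. Hence, for $d\ge3$, the minimax regret is at least $cT/4$ throughout this range.

## 6. Stochastic setting and bounded branching

### 6.1. Estimating barycenters

For a distribution $P$ on $\mathcal T_d$, put $F_P(\gamma)=\mathbb E_{y\sim P}\lambda(\gamma,y)$. The minimizers of $F_P$ are the adapted Wasserstein barycenters of $P$.

**Corollary 10** *For all $d\ge3$ and $n\ge1$,*
$$c\,\Psi_d(n)\le\inf_{\hat\gamma}\sup_P\Big(\mathbb EF_P(\hat\gamma)-\min F_P\Big)\le C\,\Psi_d(n),$$
*where $\hat\gamma$ ranges over estimators based on $n$ i.i.d. trees from $P$. The lower bound holds already for $P$ supported on finitely many regular trees. It also holds with the excess risk replaced by the expected loss $\lambda$ between $\hat\gamma$ and the nearest barycenter.*

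**Proof** For the upper bound, run Algorithm 1 with $\tau=1$ and $T=n$, and output $\frac1n\sum_t\gamma_t$. The claim follows from Theorem 5 and the convexity of $F_P$.

For the lower bound, use (12) with $T=n$ and $t=n+1$. The last claim follows from (5), which gives $\lambda(\hat\gamma,\mu^*)\ge F_P(\hat\gamma)-\min F_P$ for every barycenter $\mu^*$ of a finitely supported $P$. ■

### 6.2. Outcomes with bounded branching

Theorem 9 shows that density bounds do not restore polynomial rates. A bound on the branching of the outcomes does, even though the comparator remains an arbitrary tree. Call a tree or branch *$b$-ary* if every measure occurring in it has at most $b$ support points.

**Theorem 11** *For all $d$, $T$ and $\tau\le d$, there is a set $G\subset\mathcal Z_d$ such that, whenever all outcomes are $b$-ary, Algorithm 1 guarantees*
$$R_T\le2+d\big(\sqrt{2b}+\sqrt{\ln T}\big)\,T^{1-1/(2d)}.$$

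**Proof** Let $m=\lfloor T^{1/d}\rfloor$. Let $G$ consist of the branches in which all values lie in $\{1/T,2/T,\dots,1\}$ and every measure is an average of $m$ point masses. Such a branch is specified by at most $dm^{d-1}$ values, so $\ln|G|\le dm^{d-1}\ln T$.

For a branch $z=(x,\mu)\in\mathcal Z_h$, define a random branch $\hat z=(\hat x,\hat\mu)$ recursively. Let $\hat x$ be a grid value nearest to $x$. If $h>1$, draw $z_1,\dots,z_m$ i.i.d. from $\mu$, construct the $\hat z_i$ independently, and put $\hat\mu=\frac1m\sum_i\delta_{\hat z_i}$. We claim that, for every $b$-ary $z'=(x',\nu)\in\mathcal Z_h$,
$$\mathbb E\rho^2(\hat z,z')\le\rho^2(z,z')+h\varepsilon,\qquad\varepsilon=2/T+d\sqrt{b/m}.$$

Rounding $x$ adds at most $2/T$, which settles $h=1$. For $h>1$, draw the pairs $(z_i,z'_i)$ i.i.d. from an optimal coupling of $\mu$ and $\nu$, and let $\tilde\nu=\frac1m\sum_i\delta_{z'_i}$. Since $\nu$ has at most $b$ support points, $\mathbb E\,\mathrm{TV}(\tilde\nu,\nu)\le\sqrt{b/m}$. By (2) and the induction hypothesis,
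$$\mathbb E\rho^2(\hat\mu,\nu)\le\mathbb E\rho^2(\hat z_1,z'_1)+d\sqrt{b/m}\le\rho^2(\mu,\nu)+(h-1)\varepsilon+d\sqrt{b/m}.$$
This proves the claim.

Let $\mu^*$ be the best tree in hindsight, and let $\bar\mu\in\mathcal P(G)$ be the law of $\hat z$ for $z\sim\mu^*$. The claim gives $\lambda(\bar\mu,y_t)\le\lambda(\mu^*,y_t)+\varepsilon$ for all $t$. By (6),
$$R_T\le T\varepsilon+d\sqrt{Tm^{d-1}\ln T}.$$
It remains to use $T^{1/d}/2\le m\le T^{1/d}$. ■

## 7. Conclusion

We have found, up to absolute constants, the minimax regret and the minimax excess risk under the adapted Wasserstein loss for scalar series at every horizon $d\ge3$.

The results separate three ways of building a long-term loss from the same integral cost. With immediate feedback, the number of rounds needed to bring the average regret below a small absolute constant is as follows.

| Forecasts and outcomes | Loss | Rounds needed |
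|---|---|---|
| Paths | Integral square loss | Independent of $d$ |
| Laws of paths | Ordinary Wasserstein | $d$, up to logarithmic factors |
| Laws of paths, or trees | Adapted Wasserstein | A tower of height proportional to $d$ |

The lower bounds apply to every learner, and hence to any method that mixes the past predictions of any base algorithm. The matching upper bound is not computationally efficient, since its net may have $e^{\sqrt T}$ points. We do not know whether the exponent in Theorem 11 is optimal. It also remains to find the exact rates for outcomes whose conditional laws are Lipschitz functions of the past.
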